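# Convergence of compactification estimators of conditional expectation in a single joint limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das estimates a conditional expectation by solving a compactified linear equation in a reproducing kernel Hilbert space (RKHS). The convergence theorem for that method takes nested limits, reaches only a smoothed target, and in its strong form assumes that the target lies in the RKHS. We address all three restrictions.

For the smoothed target, we prove convergence in one joint limit of the data, the subsample and the regularization parameter $\epsilon$. For radial kernels with monotone spectral density, this holds in RKHS norm for every observable if and only if a logarithmic integral converges. On any compact metric space it holds uniformly, after a data-dependent enlargement of the kernel.

For the Gaussian kernel, we show that no nonzero conditional expectation satisfies the RKHS hypothesis. The estimator nevertheless recovers the true conditional expectation once the discrepancy of the data is below a power of $1/\log(1/\epsilon)$.

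We also disprove the subsampled form of the original theorem and repair the estimator. For $N$ samples with uncorrelated noise, we find the exact threshold $\epsilon\gtrsim 1/N$ for the repaired estimator to be consistent in RKHS norm for all universal kernels.

*MSC 2020 classification:* 46E22, 47A52, 62G08, 30D60

*Keywords:* conditional expectation, RKHS, equidistribution, regularization, quasi-analyticity

## 1 Introduction

A measurement that depends on a hidden random input is summarized by its average over that input. Samples taken along a trajectory or on a grid are not independent, and often one knows only that their empirical measure converges. Das [1] designed a kernel method for this situation. We work in the setting of that paper.

**Assumption 1.** $X$ is a compact metric space, $Y$ is a topological space, and $\mu$ is a Borel probability measure on $X\times Y$ whose marginal $\mu_X$ has support $X$.

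**Assumption 2.** The observable $f:X\times Y\to\mathbb R$ is continuous, and $\int f^2d\mu<\infty$.

The goal is to recover $\bar f=E^\mu f\in L^2(\mu_X)$, the conditional expectation of $f$ given $x$.

**Examples.** In denoising, $f(x,y)=\bar f(x)+y$, and the points $x$ may be pixels. In forecasting, $(x,y)$ is the state of an ergodic system, only $x$ is observed, and the data form one orbit.

**Challenges.** The estimator $u$ of [1] depends on a data measure $\alpha$, a subsample measure $\nu$, a regularization parameter $\epsilon$ and a bandwidth $\delta>0$. Theorem 1 of [1] asserts convergence in $L^2(\nu)$ when $\epsilon\to0$ first and $\alpha\to\mu$ afterwards. It then adds a "null hypothesis", which places the smoothed conditional expectation $g$ in the RKHS $\mathcal H$, and asserts that
$$\lim_{\nu\to\mu_X}\ \lim_{\alpha\to\mu,\ \epsilon\to0}\|u-g\|_{\mathcal H}=0. \tag{1}$$
Four problems remain.

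1. *The limits are nested.* Theorem 1 below merges them.
2. *The null hypothesis is not verified.* Theorem 2 determines the kernels for which it is automatic, and Theorem 1(iii) dispenses with it on every compact metric space.
3. *The target is $g$ rather than $\bar f$.* Theorems 1(iv), 3 and 4 recover $\bar f$.
4. *With subsampling, (1) is false as stated.* Section 5.1 gives a counterexample. We therefore treat the original estimator under an explicit compatibility condition, and a transposed estimator that needs no such condition.

**Related work.** For independent samples, optimal rates for kernel ridge regression and conditional mean embeddings are known [2, 3], also with subsampling [4]. They require $\epsilon$ to be tuned to the sample size.

For data that only obey a law of large numbers, consistency holds along some regularization sequence that depends on the process [5, 6]. Under polynomial mixing the sequence can be fixed in advance [5]. For the true target some such information is unavoidable: no procedure is consistent for all equidistributed sequences [7], or for all ergodic processes [8]. Theorem 3 shows that a logarithmic rate of equidistribution is enough for every polynomial schedule of $\epsilon$.

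The closest recent work is that of Lê [9], who regularizes a compactified equation in an RKHS, following Vapnik. For independent data on a manifold and $\bar f\in\mathcal H$, Theorem 3.3 there gives RKHS consistency under conditions that amount to $\epsilon\to0$ and $N\epsilon^2/\log N\to\infty$. Theorem 4 lowers the second condition to $\liminf N\epsilon>0$, allows any equidistributed design, and shows that this threshold is exact.

Several of our tools are classical. The transposed estimator is a regularized dual least-squares method [10, §3.3], and our counterexample is a kernel instance of Seidman's phenomenon [11]. Lemma 2 adapts Natterer's Hilbert scale argument [12] to two varying measures, compared as in Nyström theory [4]. The exclusion of constants from very smooth RKHSs is studied in [13]. The link between smooth kernels and polynomials of logarithmic degree is exploited in [14].

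**Outline.** Section 2 defines the estimators and states Theorems 1–3, which are proved in Section 3. Section 4 gives the algorithm and Theorem 4. Section 5 contains two examples and the conclusions. The lemmas and Theorem 4 are proved in Section 6.

## 2 The technique

**Kernels.** For a probability measure $\beta$ on $X$, let $\|\cdot\|_\beta$ be the norm of $L^2(\beta)$. Let $\|\cdot\|_\infty$ be the supremum norm on $X$. Two continuous kernels $k,p$ on $X$ define the operators
$$K^\beta\phi=\int k(\cdot,x)\phi(x)\,d\beta(x),\qquad P^\beta\phi=\int p(\cdot,x)\phi(x)\,d\beta(x).$$

**Assumption 3.** The kernel $k$ is symmetric, positive definite and universal, that is, its RKHS $\mathcal H$ is dense in $C(X)$. The kernel $p$ is injective, that is, $\int p(\cdot,x)\,d\tau(x)\not\equiv0$ for every nonzero finite signed measure $\tau$.

Some injectivity is needed, since the Markov kernel $p\equiv1$ sees only the mean of $f$. The Markov-normalized Gaussian kernel on a subset of $\mathbb R^d$ is injective.

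**RKHS.** The map $K^\beta:L^2(\beta)\to\mathcal H$ is the adjoint of the inclusion. Closed balls of $\mathcal H$ are compact in $C(X)$. We put $\|v\|_{\mathcal H}=\infty$ for $v\notin\mathcal H$, which makes the norm lower semicontinuous on $C(X)$.

**Kernel smoothing.** Let $\alpha$ be a probability measure on $X\times Y$ with $\int f^2d\alpha<\infty$. For $\delta>0$ put
$$\gamma_\alpha(x,x')=\frac{e^{-\operatorname{dist}(x,x')^2/\delta}}{\int e^{-\operatorname{dist}(x,\cdot)^2/\delta}\,d\alpha_X},\qquad g_\alpha(x)=\int\gamma_\alpha(x,x')f(x',y)\,d\alpha(x',y).$$
For $\delta=0$ put $g_\alpha=E^\alpha f$. In both cases let $Q^\alpha_\delta f=P^{\alpha_X}g_\alpha$ and $g=g_\mu$. Thus $g=\bar f$ when $\delta=0$.

**The estimators.** Let $\nu$ be a probability measure on $X$, and let $\epsilon>0$. The estimator of Das is
$$u^{\rm D}=K^\nu\phi,\qquad \phi=\operatorname*{argmin}_{\phi\in L^2(\nu)}\ \|P^{\alpha_X}K^\nu\phi-Q^\alpha_\delta f\|_{\alpha_X}^2+\epsilon\|\phi\|_\nu^2. \tag{2}$$
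The transposed estimator uses $\nu$ to select the equations instead of the unknowns:
$$u^{\rm T}=\operatorname*{argmin}_{u\in\mathcal H}\ \|P^{\alpha_X}u-Q^\alpha_\delta f\|_\nu^2+\epsilon\|u\|_{\mathcal H}^2. \tag{3}$$

**Approximations of measures.** Limits are taken along sequences. We write $\alpha\to\mu$ for weak convergence with $\int f^2d\alpha$ bounded. The bound is automatic when $f$ is bounded. The *joint limit* is
$$(\alpha,\nu,\epsilon)\to(\mu,\mu_X,0),$$
with no order among the three. Throughout, we write
$$\lambda=\epsilon^{1/4},\qquad [v]_\beta^2=\|v\|_\beta^2+\lambda\|v\|_{\mathcal H}^2,\qquad [v]=[v]_{\alpha_X}.$$
The next assumption is used only for $u^{\rm D}$.

**Assumption 4.** There is a constant $\kappa\ge1$, independent of $(\alpha,\nu,\epsilon)$, with two properties. First, $p(x,x')=\theta(x)k(x,x')$ for a continuous function $\theta$ with $\kappa^{-1}\le\theta\le\kappa$. Second,
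$$\kappa^{-1}[v]^2\le[v]_\nu^2\le\kappa[v]^2\qquad\text{for all }v\in\mathcal H. \tag{4}$$

The factor $\theta$ may depend on $\alpha$, so every Markov normalization of a positive kernel $k$ is allowed. If $\kappa^{-1}\le d\nu/d\alpha_X\le\kappa$, and in particular if $\nu=\alpha_X$, then (4) holds for every $\epsilon$. For a proper subsample, (4) is a condition on $\epsilon$ and the sample locations alone.

**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $u$ be either $u^{\rm T}$, or $u^{\rm D}$ subject to Assumption 4. For $\delta>0$, the following hold in the joint limit.*

*(i) $\|u^{\rm D}-g\|_\nu\to0$.*

*(ii) $\|u-g\|_{\mathcal H}\to0$ along every admissible sequence if and only if $g\in\mathcal H$ and $\|g_\alpha-g\|_{\mathcal H}\to0$ whenever $\alpha\to\mu$.*

*(iii) Replace $k$ in (2), (3) and Assumption 4 by*
$$k_\alpha(x,x')=k(x,x')+\int\gamma_\alpha(x,z)\gamma_\alpha(x',z)\,d\alpha_X(z).$$
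*Then $\|u-g\|_\infty\to0$ for every $f$.*

*For the fixed kernel $k$ and every $\delta\ge0$, the following also holds.*

*(iv) If $g\in\mathcal H$, then (1) holds for $u^{\rm T}$, with $\nu$ ranging over finitely supported measures.*

**Remark.** For $\delta>0$, the uniform convergence of $g_\alpha$ is elementary. Parts (i)–(iii) say that the ill-conditioned linear solve preserves convergence. For $u^{\rm T}$ this requires no relation at all among $\alpha$, $\nu$ and $\epsilon$. Part (iv) restores (1), and for $\delta=0$ its target is $\bar f$.

**Remark.** The added kernel in (iii) is of the type used in [15]. If $\bar f$ is continuous, then $g\to\bar f$ uniformly as $\delta\to0$. Indeed, $\gamma_\mu(x,\cdot)\mu_X$ gives mass at most $e^{-3r^2/(4\delta)}/\inf_z\mu_X(B(z,r/2))$ to the complement of $B(x,r)$. So (iii) approximates every continuous conditional expectation uniformly.

**Null hypothesis.** Now let $X\subset\mathbb R^d$ have nonempty interior and the Euclidean metric. Fix an integer $m\ge1$, and take $C^j$ norms on the convex hull of $X$. Define the discrepancies
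$$\Delta(\alpha)=\sup_{\|\varphi\|_{C^m}\le1}\Big(\Big|\int\varphi\,d(\alpha_X-\mu_X)\Big|+\Big|\int\varphi f\,d(\alpha-\mu)\Big|\Big),\qquad \Delta(\nu)=\sup_{\|\varphi\|_{C^m}\le1}\Big|\int\varphi\,d(\nu-\mu_X)\Big|.$$
Both tend to $0$ in the joint limit. For $N$ independent samples and $m>d/2$, we have $\Delta(\alpha)=O(N^{-1/2})$ in probability.

Consider the kernels
$$k(x,x')=\int_{\mathbb R^d}e^{i\xi\cdot(x-x')}w(|\xi|)\,d\xi, \tag{5}$$
where $w\ge0$ is nonincreasing and $0<\int w(|\xi|)d\xi<\infty$. These kernels are universal. Their RKHS consists of the restrictions to $X$ of the functions $v$ with $\int|\hat v|^2/w<\infty$.

**Theorem 2.** *In the setting of Theorem 1, let $X\subset\mathbb R^d$ have nonempty interior, let $k$ be given by (5), and let $\delta>0$. The following are equivalent.*

*(a) $\displaystyle\int_1^\infty\frac{\log w(r)}{r^2}\,dr>-\infty$.*

*(b) For every $f$, $\|u-g\|_{\mathcal H}\to0$ in the joint limit.*

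*(c) For every $f$, $g\in\mathcal H$.*

*When they hold, $\|u-g\|_{\mathcal H}\le C\Delta(\alpha)+o(1)$, where the last term depends on the data only through $(\alpha_X,\nu,\epsilon)$.*

*If instead $w$ decays faster than every exponential, then $g\in\mathcal H$ only when $\bar f=0$ almost everywhere.*

Condition (a) holds for all Matérn kernels and for $w(r)=e^{-r^s}$ with $0<s<1$. For the Gaussian kernel, the last statement shows that the null hypothesis of [1] covers only $\bar f=0$. The next theorem treats that kernel without the hypothesis.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $X\subset\mathbb R^d$ is convex with nonempty interior, and $\mu_X$ dominates a positive multiple of Lebesgue measure on $X$. Let $k(x,x')=e^{-a|x-x'|^2}$ with $a>0$. Let $p$ be its Markov normalization with respect to any probability measure on $X$. Let $\ell$ be the largest integer with $\ell^{16\ell}\le1/\epsilon$, so that $\ell\asymp\log(1/\epsilon)/\log\log(1/\epsilon)$. Let $\epsilon\to0$, subject only to*
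$$\big(\Delta(\alpha)+\Delta(\nu)\big)\,\log^{2d+2m}(1/\epsilon)\le1. \tag{6}$$

*(i) If $\delta=0$, then $\|u^{\rm D}-\bar f\|_{\mu_X}\to0$ for every $f$.*

*(ii) If $\delta=0$ and $\bar f$ extends to a $C^r$ function on $\mathbb R^d$, then*
$$\|u^{\rm D}-\bar f\|_\infty\le C\big(\ell^{d-r}+\ell^{2d+2m}\Delta(\alpha)\big).$$
*The right side tends to $0$ when $r>d$.*

*(iii) If $\delta>0$, then $\|u^{\rm D}-g\|_\infty\le C(\Delta(\alpha)+e^{-c\ell})$ for every $f$.*

Here and below, $c$ and $C$ denote positive constants independent of $(\alpha,\nu,\epsilon)$.

**Remark.** Errors in the data are amplified only by a power of $\log(1/\epsilon)$. In particular, for each $b>0$, the schedule $\epsilon=N^{-b}$ is consistent for all data and subsamples whose discrepancies are $o(\log^{-2d-2m}N)$. Part (i) allows $\bar f$ to be discontinuous, a case left open in [1].

## 3 A closer look at Theorems 1–3

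Define operators $S,S_\nu$ on $\mathcal H$ and $A:\mathcal H\to L^2(\nu)$ by
$$Sv=K^{\alpha_X}v,\qquad S_\nu v=K^\nu v,\qquad Av=P^{\alpha_X}v.$$
Then $[v]=\|(S+\lambda)^{1/2}v\|_{\mathcal H}$. The bias of the two estimators is controlled by the contractions
$$Z^{\rm D}=\lambda^{1/2}(S+\lambda)^{-1/2},\qquad Z^{\rm T}=\epsilon^{1/2}(A^*A+\epsilon)^{-1/2}.$$

**Lemma 1.** *The following hold in the joint limit.*

*(a) $P^{\alpha_X}v\to P^{\mu_X}v$ in $C(X)$, uniformly for $v$ in compact subsets of $C(X)$. Also $Q_\delta^\alpha f\to P^{\mu_X}g$ in $C(X)$. If $\delta>0$, then $g_\alpha\to g$ in $C(X)$.*

*(b) $Z^{\rm D}$ and $Z^{\rm T}$ tend to $0$ uniformly on compact subsets of $\mathcal H$.*

Lemma 1 is proved in Section 6.1. For the transposed estimator, the normal equations give, for every $h\in\mathcal H$,
$$u^{\rm T}-h=-(Z^{\rm T})^2h+B\,P^{\alpha_X}(g_\alpha-h),\qquad B=(A^*A+\epsilon)^{-1}A^*. \tag{7}$$
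The penalty in (2) is not the RKHS norm, and the operators in (2) need not commute. The next lemma takes the place of (7).

**Lemma 2.** *Under Assumption 4, for every $\delta\ge0$ and $h\in\mathcal H$,*
$$[u^{\rm D}-h]\le C\sqrt\lambda\,\|Z^{\rm D}h\|_{\mathcal H}+C\sup_{[v]\le1}\Big|\int v\,(g_\alpha-h)\,d\alpha_X\Big|,$$
*where $C$ depends only on $\kappa$.*

Lemma 2 is proved in Section 6.2.

**Proof of Theorem 1(i).** For $h\in\mathcal H$, Lemma 2 and (4) give
$$\|u^{\rm D}-h\|_\nu\le C\big(\sqrt\lambda\|h\|_{\mathcal H}+\|g_\alpha-h\|_\infty\big).$$
Hence $\limsup\|u^{\rm D}-g\|_\nu\le(C+1)\|g-h\|_\infty$. By universality this is arbitrarily small. ∎

**Proof of Theorem 1(ii).** Suppose $g,g_\alpha\in\mathcal H$, and take $h=g_\alpha$ in (7) or in Lemma 2. With $Z$ the corresponding contraction, we get $\|u-g_\alpha\|_{\mathcal H}\le C\|Zg_\alpha\|_{\mathcal H}$. Therefore
$$\|u-g\|_{\mathcal H}\le C\|g_\alpha-g\|_{\mathcal H}+C\|Zg\|_{\mathcal H}. \tag{8}$$
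Sufficiency now follows from Lemma 1(b).

Conversely, suppose that $\|u-g\|_{\mathcal H}\to0$ along every admissible sequence. Then $g\in\mathcal H$. Assume that $\alpha_j\to\mu$ but $\|g_{\alpha_j}-g\|_{\mathcal H}>\eta>0$. By lower semicontinuity, this inequality persists when $\alpha_j$ is replaced by $(1-t_j)\alpha_j+t_j\mu$ with $t_j>0$ small. So we may assume that $\nu_j=(\alpha_j)_X$ has full support. This choice of $\nu_j$ satisfies (4) for every $\epsilon$.

Fix $j$ and let $\epsilon\to0$. Both $\mathcal H$ and $K^{\nu_j}L^2(\nu_j)$ are dense in $C(X)$, so the residual in (2) or (3) tends to $0$. Suppose that $\|u-g\|_{\mathcal H}\le\eta$ along a sequence $\epsilon\to0$. A subsequence then converges uniformly to some $u_0$ with $\|u_0-g\|_{\mathcal H}\le\eta$ and $P^{\nu_j}(u_0-g_{\alpha_j})=0$. Injectivity gives $u_0=g_{\alpha_j}$, which is impossible.

Thus for each $j$ some $\epsilon_j<1/j$ gives $\|u-g\|_{\mathcal H}>\eta$. This contradicts convergence along $(\alpha_j,\nu_j,\epsilon_j)$. ∎

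**Proof of Theorem 1(iii).** The unit ball of the RKHS $\mathcal H_\alpha$ of $k_\alpha$ consists of the functions
$$v+\int\gamma_\alpha(\cdot,z)\psi(z)\,d\alpha_X(z),\qquad \|v\|_{\mathcal H}^2+\|\psi\|_{\alpha_X}^2\le1.$$
The kernels $\gamma_\alpha$ are bounded and Lipschitz, uniformly in $\alpha$. So all these balls lie in one compact subset of $C(X)$. Taking $\psi=E^\alpha f$ shows that $\|g_\alpha\|_{\mathcal H_\alpha}^2\le\int f^2d\alpha\le C$.

Put $e=u-g_\alpha$. For $u^{\rm T}$, comparison with $g_\alpha$ in (3) gives $\|e\|_{\mathcal H_\alpha}\le C$ and $\|P^{\alpha_X}e\|_\nu\le C\sqrt\epsilon$. For $u^{\rm D}$, Lemma 2 with $h=g_\alpha$ gives $\|e\|_{\mathcal H_\alpha}\le C$ and $\|e\|_{\alpha_X}\le C\sqrt\lambda$.

In either case the errors $e$ are precompact in $C(X)$. Every limit point $e_0$ satisfies $P^{\mu_X}e_0=0$ in the first case and $\|e_0\|_{\mu_X}=0$ in the second. Hence $e_0=0$. Finally, $g_\alpha\to g$ uniformly by Lemma 1(a). ∎

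**Proof of Theorem 1(iv).** Fix a finitely supported $\nu$, and let $V\subset L^2(\nu)$ be the span of the sections $p(\cdot,x)$. This space contains $Q_\delta^\alpha f$ and the range of $A$.

Let $A_0$ be the operator $A$ for $\alpha=\mu$. If $\psi$ is orthogonal to its range, then the continuous function $x\mapsto\langle\psi,p(\cdot,x)\rangle_\nu$ is orthogonal to $\mathcal H$ in $L^2(\mu_X)$. It therefore vanishes, and $\psi\perp V$. So $A_0A_0^*$ is invertible on $V$.

By Lemma 1(a), as $(\alpha,\epsilon)\to(\mu,0)$,
$$u^{\rm T}=A^*(AA^*+\epsilon)^{-1}Q_\delta^\alpha f\ \longrightarrow\ A_0^*(A_0A_0^*|_V)^{-1}A_0g.$$
The limit differs from $g$ by the component of $g$ in $\ker A_0$. That component has norm at most $\|Z^{\rm T}g\|_{\mathcal H}$, where $Z^{\rm T}$ is formed from $\mu$, $\nu$ and any positive regularization parameter. By Lemma 1(b), it tends to $0$ as $\nu\to\mu_X$. ∎

Theorem 2 needs two lemmas, which are proved in Sections 6.3 and 6.4. Write $\mathcal T_\eta=\{z\in\mathbb C^d:|\operatorname{Im}z|<\eta\}$.

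**Lemma 3.** *Let $X\subset\mathbb R^d$ and $\delta>0$. There are $\eta,b>0$, independent of $\alpha$, such that $g$ and $g_\alpha$ extend holomorphically to $\mathcal T_\eta$, with*
$$|g(z)|\le Ce^{b|\operatorname{Re}z|},\qquad |g_\alpha(z)-g(z)|\le C\Delta(\alpha)e^{b|\operatorname{Re}z|}.$$

**Lemma 4.** *Suppose (a) of Theorem 2 holds. If $F$ is holomorphic on $\mathcal T_\eta$, real on $\mathbb R^d$, and $|F(z)|\le e^{b|\operatorname{Re}z|}$, then $\|F|_X\|_{\mathcal H}\le C(\eta,b,w,X)$.*

We also use two classical theorems.

- **Beurling** [16, Ch. VII.A]. Let $\tau$ be a finite complex measure on $\mathbb R$ with $\int_1^\infty r^{-2}\log\big(|\tau|([r,\infty))\big)\,dr=-\infty$. If $\hat\tau$ vanishes on an interval, then $\tau=0$.
- **Krein** [17, Ch. 6]. Let $F\not\equiv0$ be entire, and a quotient of bounded holomorphic functions in each half-plane $\pm\operatorname{Re}t>0$. Then $F$ has exponential type. Its type equals $\limsup|t|^{-1}\log|F(t)|$, taken as $|t|\to\infty$ along the real axis.

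**Proof of Theorem 2.** Under (a), Lemmas 3 and 4 give $g\in\mathcal H$ and $\|g_\alpha-g\|_{\mathcal H}\le C\Delta(\alpha)$. Then (8) gives (b) and the stated bound. Clearly (b) implies (c).

Suppose (c) holds and (a) fails. Taking $f=1$, we obtain $v$ with $\int|\hat v|^2/w<\infty$ and $v=1$ on a ball $B(x_0,2\rho)\subset X$. Choose a nonzero $\chi\in C_c^\infty(B(0,\rho))$ with integral $0$. Then $v*\chi$ vanishes on $B(x_0,\rho)$.

The restriction of $v*\chi$ to any line through $x_0$ is the Fourier transform of a finite measure $\tau$. By Cauchy–Schwarz and the monotonicity of $w$,
$$|\tau|([r,\infty))\le C\int_{|\xi|\ge r}|\hat v\hat\chi|\le C\sqrt{w(r)}.$$
Beurling's theorem gives $v*\chi=0$ on every such line, hence everywhere. Since $\hat\chi\ne0$ almost everywhere, $v=0$. This contradiction shows that (c) implies (a).

For the last statement, write $g=U/D$, where
$$E_z(x)=e^{(2z\cdot x-|x|^2)/\delta},\qquad U(z)=\int E_z\bar f\,d\mu_X,\qquad D(z)=\int E_z\,d\mu_X. \tag{9}$$
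Suppose $g=v|_X$ with $\int|\hat v|^2/w<\infty$. The decay of $w$ makes $v$ entire. Also $v$ tends to $0$ at infinity in $\mathbb R^d$, because $\hat v\in L^1$. Since $X$ has interior points, $vD=U$ on $\mathbb C^d$.

Fix a real unit vector $e$. For large $C$, the functions $e^{\mp Ct}U(te)$ and $e^{\mp Ct}D(te)$ are bounded on $\pm\operatorname{Re}t>0$. By Krein's theorem, $t\mapsto v(te)$ either vanishes identically or has exponential type zero. An entire function of type zero that is bounded on a line is constant, and here the constant must be $0$. Hence $v=0$ and $U=0$. Uniqueness for Laplace transforms gives $\bar f\mu_X=0$. ∎

The last lemma says that, in the norm $[\cdot]$, the Gaussian RKHS behaves like the space of polynomials of degree $\ell$. It is proved in Section 6.5.

**Lemma 5.** *In the setting of Theorem 3, let $\epsilon$ be small and $0\le j\le m$.*

*(a) Every $v\in\mathcal H$ satisfies $\|v\|_{C^j}\le C\ell^{d+2j}[v]$.*

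*(b) If $h=e^{-a|x|^2}\pi$ for a polynomial $\pi$ of degree at most $\ell$, then $\|h\|_{C^j}\le C\ell^{2j}\|\pi\|_\infty$ and $\sqrt\lambda\|h\|_{\mathcal H}\le C\ell^{-\ell}\|\pi\|_\infty$.*

**Proof of Theorem 3.** By (6), $\ell^{2d+2m}(\Delta(\alpha)+\Delta(\nu))\to0$. Lemma 5(a) and the Leibniz rule give $\|v^2\|_{C^m}\le C\ell^{2d+2m}[v]^2$. So the integrals of $v^2$ against $\alpha_X$, $\nu$ and $\mu_X$ differ by $o(1)[v]^2$. For small $\epsilon$, it follows that Assumption 4 holds and that $\|v\|_{\mu_X}\le2[v]$.

Let $\delta=0$, and let $h$ be as in Lemma 5(b). Then
$$\int v(g_\alpha-h)\,d\alpha_X=\int v(\bar f-h)\,d\mu_X+\int vf\,d(\alpha-\mu)-\int vh\,d(\alpha_X-\mu_X).$$
We bound the last two integrals using $\Delta(\alpha)$ and Lemma 5. Lemma 2 then gives
$$[u^{\rm D}-h]\le C\|\bar f-h\|_{\mu_X}+C(1+\|\pi\|_\infty)\big(\ell^{d+2m}\Delta(\alpha)+\ell^{-\ell}\big). \tag{10}$$

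For (i), keep $\pi$ fixed. Then (10) gives $\limsup\|u^{\rm D}-\bar f\|_{\mu_X}\le C\|\bar f-h\|_{\mu_X}$, with $C$ independent of $\pi$. The functions $h$ are dense in $L^2(\mu_X)$, which proves (i).

For (ii), apply Jackson's theorem to $e^{a|x|^2}\bar f$ on a cube containing $X$. It gives $\pi$ with $\|\pi\|_\infty\le C$ and $\|\bar f-h\|_\infty\le C\ell^{-r}$. Now combine (10) with $\|u^{\rm D}-h\|_\infty\le C\ell^d[u^{\rm D}-h]$.

For (iii), Lemma 3 shows that the functions $e^{a|x|^2}g_\alpha$ have uniformly bounded holomorphic extensions to a fixed neighbourhood of that cube. Truncating the Chebyshev expansion gives $\pi$ with $\|\pi\|_\infty\le C$ and $\|g_\alpha-h\|_\infty\le Ce^{-c\ell}$. Lemmas 2 and 5 yield $\|u^{\rm D}-h\|_\infty\le C\ell^d(\ell^{-\ell}+e^{-c\ell})$. Add $\|g_\alpha-g\|_\infty\le C\Delta(\alpha)$ and decrease $c$. ∎

## 4 Numerical implementation

Take $\alpha$ to be the empirical measure of $N$ samples, and $\nu$ that of the first $M$ locations. Then (2) is Algorithm 1 of [1], up to the scaling of $\epsilon$. The transposed estimator also requires a single $M\times M$ solve.

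**Algorithm 1** (transposed estimator).

- **Input.** Locations $x_1,\dots,x_N$ and observed values $\mathbf f=(f_1,\dots,f_N)$.
- **Parameters.** Kernels $k$ and $p$, and numbers $M\le N$, $\epsilon>0$, $\delta\ge0$.
- **Output.** The function $u^{\rm T}=\sum_na_nk(\cdot,x_n)$.
- **Steps.**
  1. Form the $N\times N$ matrices $\mathbf K=(k(x_i,x_j))$ and $\mathbf G=(\gamma_\alpha(x_i,x_j)/N)$. Take $\mathbf G=I$ if $\delta=0$.
  2. Form the $M\times N$ matrix $\mathbf P=(p(x_i,x_j)/N)$.
  3. Set $\mathbf a=\mathbf P^\top(\mathbf P\mathbf K\mathbf P^\top+M\epsilon I)^{-1}\mathbf P\mathbf G\mathbf f$.

Suppose the samples are equidistributed for $\mu$, with bounded empirical second moment of $f$. Then any passage $N,M\to\infty$, $\epsilon\to0$ is a joint limit, and Theorems 1 and 2 apply. If the noise is uncorrelated, we can also take $\delta=0$ without knowing any rate of equidistribution.

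**Assumption 5.** The deterministic sequence $(x_n)$ is equidistributed for $\mu_X$, and $f_n=\bar f(x_n)+\xi_n$. The variables $\xi_n$ are centered and pairwise uncorrelated, with $N^{-1}\sum_{n\le N}\mathbb E\xi_n^2\le\sigma^2$ for all $N$.

**Theorem 4.** *Suppose Assumptions 1–3 and 5 hold. Let $\delta=0$, $M_N\to\infty$ and $\epsilon_N\to0$.*

*(i) If $\bar f\in\mathcal H$ and $\liminf N\epsilon_N>0$, then $\mathbb E\|u^{\rm T}-\bar f\|_{\mathcal H}^2\to0$. Under Assumption 4, the same conclusion holds for $u^{\rm D}$ if $\bar f\in\mathcal H$ and $\liminf N^2\epsilon_N>0$.*

*(ii) If $X$ is infinite and $\liminf N\epsilon_N=0$, then there is a universal kernel $k$ such that, for $\bar f=0$ and noise of unit variance, $\limsup\mathbb E\|u^{\rm T}\|_{\mathcal H}^2=\infty$.*

Theorem 4 is proved in Section 6.6. Thus $\delta=0$ and $\epsilon=1/N$ is consistent for all kernels, designs and subsample sizes in the theorem, and no smaller order of $\epsilon$ has this property. For independent samples, conditioning on the locations gives convergence in probability.

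**Remark.** The estimator of [9] is (3) with $\delta=0$, with $\nu$ fixed as Lebesgue measure on a box, and with $p(\cdot,x)$ the indicator of an orthant. The map $x\mapsto p(\cdot,x)$ is continuous into $L^2(\nu)$. For universal $k$, the proof of (i) therefore applies to that estimator, with the $L^2(\nu)$ norm replacing the supremum norm on the range of $P$.

## 5 Examples

### 5.1 A subsample that defeats the original equation

Let $X$ be the unit circle, $\mu_X$ the uniform measure, and $f=1$. Let
$$k(x,x')=\sum_{j\in\mathbb Z}\frac{e^{ij(x-x')}}{1+j^2},$$
so that $\mathcal H$ is the Sobolev space $H^1$. Here $g=1=K^{\mu_X}1$, so the null hypothesis holds, and there is no noise.

**Proposition 1.** *For every injective $p$ and every $\delta$, there is an equidistributed sequence for which*
$$\limsup_{M\to\infty}\ \lim_{N\to\infty,\ \epsilon\to0}\|u^{\rm D}-g\|_{\mathcal H}=\infty.$$

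This contradicts Theorem 2 of [1], the subsampled form of (1). The argument there treats a function on the support of $\alpha_X$ as determined by its values on the support of $\nu$. That step fails for a proper subsample.

*Proof.* Give $L^2(\mu_X)$ the inner product $\langle v,v'\rangle_P=\langle P^{\mu_X}v,P^{\mu_X}v'\rangle_{\mu_X}$, and write $k_t=k(\cdot,t)$. For a nonempty finite set $\mathcal C$, let $u_{\mathcal C}$ be the best approximation of $1$ from $\operatorname{span}\{k_t:t\in\mathcal C\}$ in this inner product. When $\nu$ has support $\mathcal C$, the finite normal equations of (2) converge to an invertible system. So the inner limit of $u^{\rm D}$ is $u_{\mathcal C}$.

The residual $\rho_{\mathcal C}=1-u_{\mathcal C}$ is nonzero, since otherwise $\mu_X$ would be finitely supported. The map $t\mapsto k_t$ is $C^1$ into $L^2(\mu_X)$, and its derivative $\dot k_t$ does not lie in $\mathcal H$. Call $t\in\mathcal C$ *active* if $\langle\rho_{\mathcal C},\dot k_t\rangle_P\ne0$.

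As $t'\to t\in\mathcal C$, the function $u_{\mathcal C\cup\{t'\}}$ converges in $L^2$ to the best approximation from $\operatorname{span}(\{k_s:s\in\mathcal C\}\cup\{\dot k_t\})$. If $t$ is not active, this limit is $u_{\mathcal C}$. If $t$ is active, the limit involves $\dot k_t$ and lies outside $\mathcal H$. In that case $\|u_{\mathcal C\cup\{t'\}}\|_{\mathcal H}\to\infty$.

We claim that a set $\mathcal C$ without active points acquires one after a suitable point is added. Put $e(t)=\|\rho_{\mathcal C\cup\{t\}}\|_P^2$. Off $\mathcal C$,
$$e'(t)=-2a_t\langle\rho_{\mathcal C\cup\{t\}},\d{}\dot k_t\rangle_P,$$
where $a_t$ is the coefficient of $k_t$ in $u_{\mathcal C\cup\{t\}}$. Moreover $e(t)\to\|\rho_{\mathcal C}\|_P^2$ as $t$ approaches $\mathcal C$. If no added point were active, $e$ would be identically $\|\rho_{\mathcal C}\|_P^2$. Then $\rho_{\mathcal C}$ would be orthogonal to every $k_t$, and hence zero. This proves the claim.

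So adding at most two points to any $\mathcal C$ makes $\|u_{\mathcal C}\|_{\mathcal H}$ arbitrarily large. Start with an equidistributed sequence. After its $2^j$-th term, insert at most two points that make this norm exceed $j$. The insertions have density zero, so they preserve equidistribution. ∎

### 5.2 The logarithmic scale in Theorem 3

Take $X=[0,1]$, $Y=\{\pm1\}$, $\mu$ uniform, $f=y$ and $\delta=0$, so that $\bar f=0$. Let $\alpha$ be uniform on the points $(n/N,(-1)^n)$ for $1\le n\le N$, and let $\nu=\alpha_X$. Both discrepancies are $O(1/N)$.

The Gaussian operator $K^\nu$ on $L^2(\nu)$ has least eigenvalue at least $e^{-C_0N^2}$ [18, Ch. 12]. Comparison with the interpolating coefficients in (2) gives
$$\|u^{\rm D}-g_\alpha\|_\nu\le C\sqrt\epsilon\,e^{2C_0N^2}.$$
For $\epsilon=e^{-5C_0N^2}$ we obtain $\liminf\|u^{\rm D}-\bar f\|_\infty\ge1$. So the uniform convergence in Theorem 3(ii) fails if the exponent in (6) is lowered below $1/2$. A power of $\log(1/\epsilon)$ is therefore the correct scale.

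### 5.3 Conclusions

The following points mark the limits of these results.

1. *Coupling.* The unrestricted joint limit concerns the smoothed target. By [7], no method has that property for $\bar f$ in general.
2. *The compactifying kernel.* For $u^{\rm D}$ we require $p$ to be a normalization of $k$. An arbitrary injective $p$ is covered only by $u^{\rm T}$.
3. *Exponents.* We do not claim that the powers of $\ell$ in Theorem 3 are optimal.
4. *Diffusion kernels.* Theorems 2 and 3 concern translation-invariant kernels. They do not cover the diffusion kernel used in the experiments of [1].

## 6 Appendix

### 6.1 Proof of Lemma 1

Truncating $f$ at height $t$ changes it in $L^1(\alpha)$ by at most $t^{-1}\int f^2d\alpha$. Hence the $X$-marginals of $f\alpha$ converge weakly to $\bar f\mu_X$, with bounded total variation. A bounded, weakly convergent sequence of measures converges uniformly on compact subsets of $C(X)$. Apply this to the families $\{p(x,\cdot)v\}$ and $\{e^{-\operatorname{dist}(x,\cdot)^2/\delta}\}$. Since the denominator of $\gamma_\alpha$ is bounded below, (a) follows.

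For (b), let $(\Lambda,t)$ be either $(S,\lambda)$ or $(A^*A,\epsilon)$. The quadratic form of $\Lambda$ is $\int v^2d\alpha_X$ or $\int(P^{\alpha_X}v)^2d\nu$. It converges uniformly on the unit ball of $\mathcal H$, so $\Lambda$ converges in norm to an operator $\Lambda_0$. By Assumptions 1 and 3, $\Lambda_0$ is injective, and therefore has dense range. For $h\in\mathcal H$,
$$\|t^{1/2}(\Lambda+t)^{-1/2}\Lambda_0h\|_{\mathcal H}\le\big(\|\Lambda_0-\Lambda\|+\sqrt{t\|\Lambda\|}\big)\|h\|_{\mathcal H}\to0.$$
Contractions that tend to $0$ on a dense set do so uniformly on compact sets. ∎

### 6.2 Proof of Lemma 2

Unmarked norms are those of $\mathcal H$. Put $z=K^{\alpha_X}g_\alpha$. Since $p=\theta k$, the functional $J$ in (2) is within a factor $\kappa^2$ of
$$\|S^{1/2}(SK^\nu\phi-z)\|^2+\lambda^4\|\phi\|_\nu^2. \tag{11}$$
Let $\Pi_+$ be the spectral projection of $S$ for $(2\kappa\lambda,\infty)$, and let $\Pi_-=I-\Pi_+$. Condition (4) reads $\kappa^{-1}(S+\lambda)\le S_\nu+\lambda\le\kappa(S+\lambda)$.

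The upper bound gives $\Pi_-S_\nu\Pi_-\le C\lambda$. Since $S_\nu=K^\nu(K^\nu)^*$, this means
$$\|\Pi_-K^\nu\psi\|\le C\sqrt\lambda\,\|\psi\|_\nu\qquad\text{for all }\psi\in L^2(\nu). \tag{12}$$
The lower bound gives $T:=\Pi_+S_\nu\Pi_+\ge S/(2\kappa)$ on the range of $\Pi_+$.

Set $e=S^{-1}\Pi_+z$, and let $\phi_0$ be the function $T^{-1}e$, viewed in $L^2(\nu)$. Then
$$\Pi_+K^\nu\phi_0=e,\qquad \|\phi_0\|_\nu^2=\langle T^{-1}e,e\rangle\le2\kappa\|S^{-3/2}\Pi_+z\|^2.$$
Thus $SK^\nu\phi_0-z=S\Pi_-K^\nu\phi_0-\Pi_-z$. By (11) and (12),
$$J(\phi_0)^{1/2}\le C\lambda\,\omega(z),\qquad \omega(z):=\lambda\|S^{-3/2}\Pi_+z\|+\lambda^{-1/2}\|\Pi_-z\|.$$
The minimizer $\phi$ satisfies the same bound. Writing $u=K^\nu\phi$ and using (11) and (12) again, we get
$$[\Pi_+u-e]\le C\lambda^{-1}\|\Pi_+S^{1/2}(Su-z)\|\le C\omega(z),\qquad [\Pi_-u]\le C\lambda\|\phi\|_\nu\le C\omega(z).$$
Hence $[u-e]\le C\omega(z)$.

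Now write $z=Sh+\zeta$, where $\zeta=K^{\alpha_X}(g_\alpha-h)$. Then $e-h=S^{-1}\Pi_+\zeta-\Pi_-h$. The spectral theorem for $S$ gives
$$\omega(Sh)+[\Pi_-h]\le C\lambda\|(S+\lambda)^{-1/2}h\|,\qquad \omega(\zeta)+[S^{-1}\Pi_+\zeta]\le C\|(S+\lambda)^{-1/2}\zeta\|.$$
Therefore
$$[u-h]\le C\sqrt\lambda\,\|Z^{\rm D}h\|+C\|(S+\lambda)^{-1/2}\zeta\|. \tag{13}$$
The last norm equals $\sup_{[v]\le1}|\langle v,\zeta\rangle|$, and $\langle v,\zeta\rangle=\int v(g_\alpha-h)\,d\alpha_X$. ∎

### 6.3 Proof of Lemma 3

With $E_z$ as in (9), we have $g_\alpha=U_\alpha/D_\alpha$, where $U_\alpha(z)=\int E_zf\,d\alpha$ and $D_\alpha(z)=\int E_z\,d\alpha_X$ are entire. Suppose $X\subset B(0,\rho)$, and take $\eta=\delta/(2\rho)$. For $z\in\mathcal T_\eta$ and $x\in X$, we have $|\arg E_z(x)|\le1$. Hence
$$|D_\alpha(z)|\ge\operatorname{Re}D_\alpha(z)\ge c\,e^{-2\rho|\operatorname{Re}z|/\delta}.$$
Also $\|E_z\|_{C^m}\le Ce^{3\rho|\operatorname{Re}z|/\delta}$. These two bounds give the estimate for $g=U/D$. The estimate for the difference then follows from
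$$g_\alpha-g=\frac{(U_\alpha-U)-g\,(D_\alpha-D)}{D_\alpha}.\qquad∎$$

### 6.4 Proof of Lemma 4

Put $\Omega=\log^+(1/w)$. This function is nondecreasing and $\int_1^\infty\Omega(r)r^{-2}dr<\infty$, so $\Omega(r)=o(r)$. Also $e^{-\Omega}\le w$.

We first construct a mollifier by Ingham's method [19]. Let
$$r_j=\inf\{r\ge1:\Omega(2\sqrt d\,r)\ge j\}.$$
Then $\sum_{j\ge1}1/r_j\le\int_1^\infty\Omega(2\sqrt d\,r)r^{-2}dr<\infty$. So the convolution of the uniform distributions on the intervals $[-3/r_j,3/r_j]$ is a symmetric probability measure with compact support.

At a frequency $t$ with $|t|\ge1$, at least $\lfloor\Omega(2\sqrt d\,|t|)\rfloor$ factors of its Fourier transform have modulus at most $1/3$. Its $d$-fold product $\chi$ therefore satisfies $|\hat\chi(\xi)|\le Ce^{-\Omega(2|\xi|)}$.

Let $W(z)=\prod_i\cosh((b+1)z_i)$. On a sufficiently thin tube, $F/W$ is holomorphic and bounded by $Ce^{-|\operatorname{Re}z|}$. Shifting the contour gives $|\widehat{F/W}(\xi)|\le Ce^{-c|\xi|}$.

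By symmetry, $\chi*W=c_0W$ for some $c_0>0$. For a sufficiently large ball $B'$, the function $\psi=c_0^{-1}\chi*(W1_{B'})$ thus equals $W$ near $X$. It satisfies $|\hat\psi|\le C|\hat\chi|$.

The function $v=\psi F/W$ agrees with $F$ on $X$. Split the convolution $\hat\psi*\widehat{F/W}$ according to which argument has length at least $|\xi|/2$. This gives
$$|\hat v(\xi)|\le C\big(e^{-\Omega(|\xi|)}+e^{-c|\xi|/2}\big)\le Ce^{-\Omega(|\xi|)}\le Cw(|\xi|).$$
Hence $\int|\hat v|^2/w\le C\int w<\infty$. ∎

### 6.5 Proof of Lemma 5

Markov's inequality on a convex body [20] states that $\|\nabla\pi\|_\infty\le C(\deg\pi)^2\|\pi\|_\infty$ for polynomials $\pi$. Expanding $e^{2ax\cdot x'}$ shows that $\mathcal H$ consists of the functions
$$v=e^{-a|x|^2}\sum_{\mathbf j}c_{\mathbf j}x^{\mathbf j}\qquad\text{with}\qquad \|v\|_{\mathcal H}^2=\sum_{\mathbf j}\frac{\mathbf j!\,c_{\mathbf j}^2}{(2a)^{|\mathbf j|}}<\infty.$$

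(b) The first estimate follows from Markov's inequality. Since $X$ contains a ball, the coefficients of $\pi$ are at most $C^\ell\|\pi\|_\infty$. So
$$\|h\|_{\mathcal H}\le C^\ell\sqrt{\ell!}\,\|\pi\|_\infty\le C\ell^\ell\|\pi\|_\infty.$$
Finally, $\sqrt\lambda\le\ell^{-2\ell}$ by the definition of $\ell$.

(a) Write $v=e^{-a|x|^2}(\pi+R)$, where $\pi$ collects the terms of degree at most $9\ell$. Apply Cauchy–Schwarz on a complex ball around $X$, followed by Cauchy's estimates. This gives
$$\|R\|_{C^m}\le C\Big(\sum_{i>9\ell}\frac{C^i}{i!}\Big)^{1/2}\|v\|_{\mathcal H}\le C\ell^{-3\ell}\|v\|_{\mathcal H}\le C[v].$$
The last step uses $\sqrt\lambda>(\ell+1)^{-2(\ell+1)}$. Consequently $\|\pi\|_{\alpha_X}\le C[v]$.

By Markov's inequality, $|\pi|\ge\|\pi\|_\infty/2$ at all points of $X$ within $c\ell^{-2}$ of a maximum point of $|\pi|$. By convexity, this set has $\mu_X$-measure at least $c\ell^{-2d}$. Also $\|\pi^2\|_{C^m}\le C\ell^{2m}\|\pi\|_\infty^2$. Therefore
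$$\|\pi\|_{\alpha_X}^2\ge\big(c\ell^{-2d}-C\ell^{2m}\Delta(\alpha)\big)\|\pi\|_\infty^2\ge\tfrac c2\,\ell^{-2d}\|\pi\|_\infty^2$$
for small $\epsilon$, by (6). Thus $\|\pi\|_\infty\le C\ell^d[v]$, and Markov's inequality gives the bounds on the derivatives. ∎

### 6.6 Proof of Theorem 4

(i) Write $p_x=p(\cdot,x)$. By (7),
$$u^{\rm T}-\bar f=-(Z^{\rm T})^2\bar f+\frac1N\sum_{n\le N}\xi_nBp_{x_n}. \tag{14}$$
The first term tends to $0$ by Lemma 1(b), which involves only the locations. The second has mean square norm at most $\sigma^2N^{-1}\max_x\|Bp_x\|_{\mathcal H}^2$.

Each $p_x$ lies in the uniform closure of $P^{\mu_X}\mathcal H$. To see this, apply $P^{\mu_X}$ to continuous probability densities concentrating at $x$, and use universality.

Fix $\eta>0$. By compactness, there is a finite set $\mathcal F\subset\mathcal H$ such that every $p_x$ is uniformly within $\eta$ of $P^{\mu_X}h$ for some $h\in\mathcal F$. For large $N$, Lemma 1(a) then gives $\|p_x-Ah\|_\nu\le2\eta$. Since $\|BA\|\le1$ and $\|B\|\le\epsilon^{-1/2}$,
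$$\max_x\|Bp_x\|_{\mathcal H}\le\max_{h\in\mathcal F}\|h\|_{\mathcal H}+2\eta\,\epsilon^{-1/2}.$$
So the limit superior of the mean square error is at most $4\eta^2\sigma^2/\liminf N\epsilon_N$. Let $\eta\to0$.

For $u^{\rm D}$, apply (13) with $h=\bar f$ and $\zeta=N^{-1}\sum_n\xi_nk(\cdot,x_n)$. This gives
$$\mathbb E\|u^{\rm D}-\bar f\|_{\mathcal H}^2\le C\|Z^{\rm D}\bar f\|_{\mathcal H}^2+\frac{C\sigma^2}{N\lambda^2}\max_x\|Z^{\rm D}k(\cdot,x)\|_{\mathcal H}^2.$$
Here $N\lambda^2=N\sqrt\epsilon$ is bounded below, and the sections of $k$ form a compact subset of $\mathcal H$. Both terms tend to $0$ by Lemma 1(b).

(ii) Choose linearly independent functions $e_1,e_2,\dots$ with $\|e_j\|_\infty=1$ and dense span in $C(X)$. Let $d_j$ be the distance in $L^2(\mu_X)$ from $P^{\mu_X}e_j$ to the span of $P^{\mu_X}e_i$, $i<j$. By injectivity, $d_j>0$. The corresponding distance formed with $P^{\alpha_X}$ and $L^2(\nu)$ tends to $d_j$ as $N\to\infty$, because the Gram matrices converge.

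Choose $N_1<N_2<\cdots$ so that this empirical distance is at least $d_j/2$ at $N=N_j$, and so that
$$N_j\epsilon_{N_j}\le d_j^4/j,\qquad t_j:=4\sqrt{\epsilon_{N_j}}/d_j\le t_{j-1}/2,$$
where $t_0=1$. The kernel $k(x,x')=\sum_jt_j^2e_j(x)e_j(x')$ is continuous and universal, and $\|e_j\|_{\mathcal H}\le1/t_j$.

At $N=N_j$, put $v=BAe_j$. This function minimizes $\|A(v-e_j)\|_\nu^2+\epsilon\|v\|_{\mathcal H}^2$, so
$$\|A(v-e_j)\|_\nu\le\sqrt\epsilon/t_j=d_j/4.$$
Write $v=\sum_ic_it_ie_i$ with $\sum_ic_i^2=\|v\|_{\mathcal H}^2$. The sum of the terms with $i\ge j$ has supremum norm at most $2t_j\|v\|_{\mathcal H}$. Hence
$$d_j/2\le d_j/4+2\|p\|_\infty t_j\|v\|_{\mathcal H},$$
which gives $\|v\|_{\mathcal H}\ge c\,d_j^2/\sqrt{\epsilon_{N_j}}$.

Finally, $v=N^{-1}\sum_ne_j(x_n)Bp_{x_n}$. By (14) and Cauchy–Schwarz,
$$\mathbb E\|u^{\rm T}\|_{\mathcal H}^2=\frac1{N^2}\sum_{n\le N}\|Bp_{x_n}\|_{\mathcal H}^2\ge\frac{\|v\|_{\mathcal H}^2}{N}\ge c^2j.\qquad∎$$

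## References

[1] S. Das, Conditional expectation using compactification operators, arXiv:2306.10592.

[2] A. Caponnetto and E. De Vito, Optimal rates for the regularized least-squares algorithm, *Found. Comput. Math.* 7 (2007).

[3] Z. Li, D. Meunier, M. Mollenhauer and A. Gretton, Optimal rates for regularized conditional mean embedding learning, *NeurIPS* (2022).

[4] A. Rudi, R. Camoriano and L. Rosasco, Less is more: Nyström computational regularization, *NeurIPS* (2015).

[5] I. Steinwart, D. Hush and C. Scovel, Learning from dependent observations, *J. Multivariate Anal.* 100 (2009).

[6] P.-F. Massiani, S. Trimpe and F. Solowjow, On the consistency of kernel methods with dependent observations, *ICML* (2024).

[7] G. Morvai, S. R. Kulkarni and A. B. Nobel, Regression estimation from an individual stable sequence, *Statistics* 33 (1999).

[8] A. B. Nobel, Limits to classification and regression estimation from ergodic processes, *Ann. Statist.* 27 (1999).

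[9] H. V. Lê, Estimating conditional expectation, arXiv:2608.09561.

[10] H. W. Engl, M. Hanke and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, 1996.

[11] T. I. Seidman, Nonconvergence results for the application of least-squares estimation to ill-posed problems, *J. Optim. Theory Appl.* 30 (1980).

[12] F. Natterer, Error bounds for Tikhonov regularization in Hilbert scales, *Applicable Anal.* 18 (1984).

[13] H. Dette and A. Zhigljavsky, Reproducing kernel Hilbert spaces, polynomials, and the classical moment problem, *SIAM/ASA J. Uncertain. Quantif.* 9 (2021).

[14] M. Belkin, Approximation beats concentration? An approximation view on inference with smooth radial kernels, *COLT* (2018).

[15] R. R. Coifman and M. J. Hirn, Bi-stochastic kernels via asymmetric affinity functions, *Appl. Comput. Harmon. Anal.* 35 (2013).

[16] P. Koosis, *The Logarithmic Integral I*, Cambridge University Press, 1988.

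[17] M. Rosenblum and J. Rovnyak, *Topics in Hardy Classes and Univalent Functions*, Birkhäuser, 1994.

[18] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.

[19] A. E. Ingham, A note on Fourier transforms, *J. London Math. Soc.* 9 (1934).

[20] D. R. Wilhelmsen, A Markov inequality in several dimensions, *J. Approx. Theory* 11 (1974).
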